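# Zero Filling and Random Filling in Deep Lipschitz AutoEncoder Matrix Completion: Sharp Worst-Case Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder for matrix completion receives its training entries as input, so its errors on observed and missing entries need not agree, even with infinitely many columns. We determine the worst-case order of this limiting gap for autoencoders of arbitrary depth with bottleneck $d$ and Lipschitz constant $K$. Entries and predictions are bounded, the loss is Lipschitz, and each entry of an $m$-row matrix is observed independently with probability $\zeta\le1/2$. Put $r=d/(\zeta m)$ and $\kappa=K\sqrt\zeta$. Assume that $\kappa\ge1/2$ and that $r\ln^4(e/\zeta)$ is below an absolute constant. With zero filling, or any other fixed filling, the order is
$$\min\Big\{1,\sqrt{r\ln(1+\kappa^2\sqrt r)}\Big\}.$$
For $\kappa\le r^{-1/4}$ this is a three-quarter power law, $\kappa r^{3/4}$. An explicit neuron-enhanced ReLU autoencoder of polylogarithmic depth attains the order for both the absolute and the square loss. In contrast, uniform random filling limits the gap to $4Kd/m$ at every depth. For the absolute loss and $\kappa\le r^{-1/4}$, we also construct data on which this separation appears in the excess test error of training-error minimizers.

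## 1 Introduction

Autoencoder-based matrix completion (AEMC) is a standard tool in collaborative filtering (Sedhain et al., 2015). It fills the missing entries of a column with zeros, passes the column through a bottleneck, and fits the observed entries. Fan et al. (2024) introduced a neuron-enhanced version, AEMC-NE, which applies a learned scalar network to every output. They stated a generalization bound for arbitrary depth and drew three conclusions from it: the element-wise network helps, zero filling is preferable to random filling, and the gap vanishes as the number of columns grows.

One effect is absent from that bound. An observed entry is visible to the network that predicts it, while a missing entry is not. The resulting tendency to copy the input is well known (Steck, 2020). A network that copies $d$ of the $m$ coordinates can already have a gap of order $d/m$, however many columns there are.

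The question is how large this effect can be. Counting copied coordinates suggests a gap linear in $d$. Treating the codes as free parameters, as in matrix factorization, suggests a square root. At a fixed sampling rate and a fixed Lipschitz constant, neither is right for deep networks.

**Contribution.** Under the assumptions of Section 2, we prove an upper bound for all Lipschitz bottleneck autoencoders and match it, up to an absolute constant, with an AEMC-NE whose encoder sorts its input. For example, when $\zeta=1/2$ and the spectral norms have product at most one, the worst limiting gap has order $(d/m)^{3/4}$. We then prove that random filling reduces it to order $d/m$. Finally, for the absolute loss, we show that minimizing the training error can turn the three-quarter power into excess test error.

## 2 Neuron-Enhanced AEMC with a Bottleneck

Let $X\in[-1,1]^{m\times n}$. The observation indicators $\omega_{ij}$ are independent Bernoulli variables with mean $\zeta\le1/2$, independent of $X$. Let $S$ be the observed set. The filled matrix $\tilde X$ agrees with $X$ on $S$, and we consider two rules elsewhere.

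- **Fixed filling** uses $\tilde X_{ij}=\beta_i$ for a nonrandom $\beta\in[-1,1]^m$. Zero filling is $\beta=0$.
- **Random filling** uses independent uniform variables on $[-1,1]$. They are drawn once and used for both training and prediction.

AEMC-NE applies to each filled column the map
$$f(\tilde x)=h_\Theta\big(W_L\sigma(\cdots\sigma(W_1\tilde x)\cdots)\big),$$
where $h_\Theta$ is a scalar network acting on each coordinate. Activations are 1-Lipschitz and biases are allowed. The *norm product* is the product of the spectral norms of all weight matrices in both networks.

Let $\mathcal A(d,K)$ consist of all maps $f:[-1,1]^m\to[-1,1]^m$ of the form $f=V\circ U$, where $U:\mathbb R^m\to\mathbb R^d$ is 1-Lipschitz and $V:\mathbb R^d\to\mathbb R^m$ is $K$-Lipschitz in the Euclidean norm. By clipping, we may assume that $V$ takes values in $[-1,1]^m$. This class contains every AEMC-NE with outputs in $[-1,1]$, norm product at most $K$, and a main-network hidden layer of width $d$.

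The loss $\ell:[-1,1]^2\to[0,2]$ is 1-Lipschitz in its second argument. Examples are the absolute loss $|x-y|$ and the square loss, normalized as $(x-y)^2/4$. Write $\mathcal L_S(f)$ and $\mathcal L_{S^c}(f)$ for the average losses on observed and missing entries, with empty averages set to zero. The gap is
$$\Delta(f)=\mathcal L_{S^c}(f)-\mathcal L_S(f).$$

Define
$$s=\zeta m,\qquad N=\zeta mn,\qquad r=d/s,\qquad \kappa=K\sqrt\zeta,$$
$$\Gamma(u)=\min\Big\{1,\sqrt{u\ln(1+\kappa^2\sqrt u)}\Big\},\qquad \Phi(u)=\Gamma(u)+u\ln(1/\zeta).$$
We assume $\kappa\ge1/2$ throughout. This scale is natural because a column of signs has norm $\sqrt m$, while its zero-filled version has norm about $\sqrt{\zeta m}$. The function $\Phi$ is continuous and increasing, and
$$\Phi(\lambda u)\le\lambda\Phi(u)\quad(\lambda\ge1),\qquad \Gamma(u)\ge u^{3/4}/3\quad(u\le1).\tag{1}$$
Our lower bounds for fixed filling require
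$$r\ln^4(e/\zeta)\le c_0\tag{2}$$
for a sufficiently small absolute constant $c_0$. Under (2), $\Phi(r)\le4\Gamma(r)$.

The letters $c,C$ denote positive absolute constants. The notation $o_P(1)$ refers to $n\to\infty$ with $m,d,K,\zeta$ fixed.

For a column $x$, put $\ell_i=\ell(x_i,f_i(\tilde x))$ and
$$\Delta_x(f)=\frac1m\sum_{i=1}^m\big(\mathbb E[\ell_i\mid\omega_i=0]-\mathbb E[\ell_i\mid\omega_i=1]\big).$$
Columns are masked and filled independently, so Hoeffding's inequality gives
$$\Delta(f)=\frac1n\sum_{j=1}^n\Delta_{x_j}(f)+o_P(1),\tag{3}$$
at a rate independent of $X$. The convergence is uniform over $\mathcal A(d,K)$, because this class has finite uniform $\varepsilon$-nets by the Arzelà–Ascoli theorem.

## 3 Theoretical Guarantee

### 3.1 Fixed filling

**Theorem 3.1.** *Suppose $\mathcal F\subseteq\mathcal A(d,K)$ has an $\varepsilon$-net of $\mathcal N$ elements of $\mathcal A(d,K)$ for the distance $\sup_x\|f(x)-f'(x)\|_\infty$. Let $0<\delta<1$ and $w=\ln(5\mathcal N/\delta)$. For every $X$ and every fixed filling, with probability at least $1-\delta$,*
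$$\sup_{f\in\mathcal F}|\Delta(f)|\le C\left[\Phi\Big(r+\frac wN\Big)+\sqrt{\frac wN}\right]+2\varepsilon.$$
*In particular, under (2),*
$$\sup_{f\in\mathcal A(d,K)}|\Delta(f)|\le C\,\Gamma(r)+o_P(1).$$

The limiting term does not depend on depth or on the widths outside the bottleneck. The next theorem shows that it cannot be improved.

**Theorem 3.2.** *Assume (2), take any fixed filling, and let $X$ have independent uniform $\pm1$ entries. There is a ReLU AEMC-NE $f_*\in\mathcal A(d,K)$, independent of the data and of $n$, such that for both the absolute and the square loss*
$$\Delta(f_*)\ge c\,\Gamma(r)-o_P(1).$$
*Its norm product is at most $K$. Its main network has depth $O(\ln^4m)$, hidden widths below $m$, and no biases. Its decoder is one linear layer followed by an element-wise network with one hidden layer. If $\kappa\le r^{-1/4}$, the element-wise network has one hidden unit and no biases.*

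To identify what produces the rate, we record two elementary bounds for restricted networks.

**Proposition 3.3.** *Take a fixed filling and a fixed $f\in\mathcal A(d,K)$.*

1. *Suppose $f$ is an AEMC-NE with norm product at most $K$, $L\ge2$, and $W_1,W_L$ of rank at most $d$. Then $|\Delta(f)|\le2Kd/m+o_P(1)$.*
2. *Suppose its decoder is an affine map followed by a monotone element-wise function with values in $[-1,1]$. Then $|\Delta(f)|\le C\sqrt r+o_P(1)$.*

### 3.2 Random filling

**Theorem 3.4.** *Under random filling, for every sequence of data matrices,*
$$\sup_{f\in\mathcal A(d,K)}|\Delta(f)|\le\frac{4Kd}{m}+o_P(1).$$
*Conversely, suppose $d\le m$ and $K\le\sqrt{m/d}$. For the absolute loss and independent uniform $\pm1$ entries, some $f\in\mathcal A(d,K)$ has $\Delta(f)\ge Kd/(8m)-o_P(1)$.*

The difference between the fillings also affects the predictions of fitted networks.

**Theorem 3.5.** *Assume (2) and $\kappa\le r^{-1/4}$, and use the absolute loss. There are a distribution on three values in $[0,1]$ and a ReLU AEMC-NE $f_\circ\in\mathcal A(d,K)$, of depth $O(\ln^4m)$ and norm product at most $K$, with the following property. Draw the entries of $X$ independently from this distribution. Let $\mathcal F\subseteq\mathcal A(d,K)$ contain $f_\circ$ and the zero map, and let $\hat f$ minimize $\mathcal L_S$ over $\mathcal F$ up to $o(1)$. With zero filling,*
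$$c\kappa r^{3/4}-o_P(1)\le\mathcal L_{S^c}(\hat f)-\mathcal L_{S^c}(0)\le C\kappa r^{3/4}+o_P(1).$$
*With random filling, the same difference is at most $4Kd/m+o_P(1)$.*

Under (2), these results bear on the three conclusions of Fan et al. (2024) as follows.

**A. The element-wise network can enlarge the gap.** An affine decoder with a monotone output activation has a limiting gap of $O(\sqrt r)$ for every $K$. For large $\kappa$, a learned nonmonotone activation raises the worst case by a factor of order $\sqrt{\ln(\kappa^2\sqrt r)}$, until the gap reaches constant order. By Theorem 3.1, no decoder within the same Lipschitz budget gives a larger order.

**B. Zero filling can be worse than random filling.** For $\kappa\le r^{-1/4}$, the ratio of $Kd/m$ to $\kappa r^{3/4}$ is $\sqrt\zeta\,r^{1/4}$. Thus, for small $r$, the worst-case gaps have the opposite ordering to the one suggested by $\|\tilde X\|_F$. Random filling need not win on every dataset, since its noise may increase the best achievable error.

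**C. Increasing $n$ leaves a gap governed by the observations per column.** For a fixed network, the bound in Theorem 3.1 of Fan et al. tends to zero as $n\to\infty$. Given $|S|$, our sampling is uniform, as their theorem assumes. That theorem therefore does not hold as stated. Any replacement covering all such networks in terms of $d,K,m,\zeta$ must retain a term of order $\Gamma(r)$, and Theorem 3.1 above shows that this suffices.

## 4 Connection with Previous Work

Fan et al. (2024) use the transductive inequality of El-Yaniv & Pechyony (2009). It requires the set of candidate predictions to be fixed before the entries are split. For an autoencoder, this set depends on the split through $\tilde X$.

One can avoid this dependence by treating the codes as free parameters, as in low-rank factorization (Srebro et al., 2004). Parameter counting then pays $\sqrt{dn/N}=\sqrt r$, up to logarithms. Ledent et al. (2025) prove bounds for an autoencoder recommender and note that these do not incorporate a possible statistical advantage of the encoder. Our results quantify such an advantage in the present model. For bounded $\kappa$ and many columns, a shared Lipschitz encoder improves $r^{1/2}$ to $r^{3/4}$, and in the worst case no further.

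Several ingredients are borrowed.

- The quantity $\Delta_x$ is a covariance penalty in the sense of Efron (2004). The proof of Theorem 3.4 follows Stein's (1981) idea of controlling such a penalty by the diagonal of a Jacobian. Filling with noise is used by Yoon et al. (2018).
- Fluctuations of order $m^{1/4}$ for Euclidean Lipschitz functions on the discrete cube are classical (Ledoux & Talagrand, 1991).
- Sorting in Lipschitz networks appears in Anil et al. (2019). Goujon (2026) proves universality of ReLU networks with unit spectral norms. Our comparator adapts the small-rotation approximation of the absolute value in Murari et al. (2026, Appendix A).

## 5 Conclusion

Under (2) and $\kappa\ge1/2$, the worst limiting gap with fixed filling has order $\Gamma(r)$, and AEMC-NE attains it. Random filling gives a bound linear in $Kd/m$ at every depth. Our examples are deeper than the networks in the experiments of Fan et al. The result on minimizers concerns the absolute loss under a norm constraint. Whether gradient training with the square loss and weight decay shows the same exponent remains open.

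## A Proof for Theorem 3.1

Suppose that changing $\omega_i$ changes a function $\phi$ by at most $q_i$. Its $i$th Doob increment is $\omega_i-\zeta$ times a predictable factor bounded by $q_i$. Hence $\operatorname{Var}\phi\le\zeta\|q\|^2$, and the martingale Bernstein inequality (Freedman, 1975) gives
$$\Pr\big(\phi-\mathbb E\phi>\sqrt{2\zeta t}\,\|q\|+t\|q\|_\infty\big)\le e^{-t}.\tag{4}$$

Fix a column $x$ and a map $f=V\circ U$. Write
$$Z=U(\tilde x),\qquad z_0=\mathbb EZ,\qquad \|q\|_m=\frac{\|q\|}{\sqrt m},\qquad G(q)=\frac1s\sum_i(\omega_i-\zeta)q_i.$$
The following lemmas are proved in Appendix F.

**Lemma A.1.** *For $v\ge d$, with probability at least $1-e^{-v}$,*
$$\|Z-z_0\|\le C\big((sv)^{1/4}+\sqrt v\big).$$
*If $d\le s$, then $\mathbb E\|Z-z_0\|^2\le C\sqrt{sd}$.*

**Lemma A.2.** *Let $\Lambda:\mathbb R^d\to[-2,2]^m$ be $K$-Lipschitz. Let $\mathcal B$ be a fixed subset of a ball of radius $R$, on which $\|\Lambda\|_m\le\epsilon_0\le2$. Put $\rho=KR/\sqrt m$ and $H=\ln(3+2\rho/\epsilon_0)$. For $d\le v\le s$ and $u=v/s$, with probability at least $1-e^{-v}$,*
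$$\sup_{z\in\mathcal B}|G(\Lambda(z))|\le C\Big(\epsilon_0\sqrt{uH}+uH+u\ln\frac1{\zeta u}\Big).$$

**Lemma A.3.** *Let $\Lambda_i(z)=\ell(x_i,V_i(z))-\ell(x_i,V_i(z_0))$ and $Y=G(\Lambda(Z))$. For all $t\ge0$,*
$$\Pr\big(|Y|>C\Phi((d+t)/s)\big)\le e^{-t}.$$
*Moreover, $\mathbb EY^2\le C\Phi(r)^2$.*

*Proof of the theorem.* Since $|\Delta|\le2$, we may assume $w\le N/100$. Fix an element $f$ of the net, with entrywise losses $\ell_{ij}$. Then
$$\Delta(f)=-\frac{mn}{|S||S^c|}\sum_{i,j}\Big(\omega_{ij}-\frac{|S|}{mn}\Big)\ell_{ij}.$$
By (4), $\big||S|-N\big|\le2\sqrt{Nw}\le N/5$ except with probability $2e^{-w}$. On this event the prefactor is at most $4/N$ in absolute value. Replacing $|S|/(mn)$ by $\zeta$ inside the sum therefore costs at most $C\sqrt{w/N}$.

Let $\ell^0_{ij}$ be the loss obtained by decoding the mean code of column $j$. These numbers are deterministic, and
$$\frac1N\sum_{i,j}(\omega_{ij}-\zeta)\ell_{ij}=\frac1N\sum_{i,j}(\omega_{ij}-\zeta)\ell^0_{ij}+\frac1n\sum_jY_j,$$
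where the $Y_j$ are the independent variables of Lemma A.3. By (4), the first term has absolute value at most $4\sqrt{w/N}$, except with probability $2e^{-w}$.

Let $T_j$ be the least $t\ge0$ with $|Y_j|\le C\Phi((d+t)/s)$. Then $\Pr(T_j>t)\le e^{-t}$, so $\mathbb Ee^{T_j/2}\le2$. Hence $\sum_jT_j\le2n+2w$ except with probability $e^{-w}$.

Put $\bar u=r+w/N$ and $u_j=(d+T_j)/s$. On the last event, the average of the $u_j$ is at most $3\bar u$. By (1), $\Phi(u_j)\le(1+u_j/\bar u)\Phi(\bar u)$. Thus $n^{-1}\sum_j|Y_j|\le4C\Phi(\bar u)$.

A union bound over the net has failure probability at most $5\mathcal Ne^{-w}=\delta$. Passing from the net to $\mathcal F$ costs $2\varepsilon$. For the limiting statement, let $n\to\infty$ and then $\varepsilon\to0$. ∎

## B Proof for Theorem 3.2

From here on $\sigma$ denotes ReLU. The following lemma is proved in Appendix F.

**Lemma B.1.** *For $b\ge2$, a bias-free ReLU network of depth $O(\ln^4b)$, width at most $3b/2$, and norm product at most $2$ sorts every vector in $[0,\infty)^b$ into decreasing order.*

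We may assume that at least half the rows have $\beta_i\le0$. Otherwise, negate the input and output, which preserves the data law and both losses. On these rows the first layer computes $y_i=\sigma(\tilde x_i)$. This is the indicator that entry $i$ is observed and equals one. The $y_i$ are independent Bernoulli variables with mean $p=\zeta/2$. For use in Appendix E, the estimates below also allow $p=\zeta/4$.

**Blocks.** By Stirling's formula, there is an absolute $\nu_0\ge1$ such that, whenever $p\le1/4$ and $\nu=pb\ge\nu_0$,
$$\max_l\Pr(\mathrm{Bin}(b,p)=l)\le\frac C{\sqrt\nu},\qquad
\Pr\big(\mathrm{Bin}(b-1,p)=\lfloor\nu\rfloor+l\big)\ge\frac c{\sqrt\nu}\tag{5}$$
for integers $0\le l\le\sqrt\nu$ in the second inequality.

Let $k_*=\lfloor1/(16\nu_0r)\rfloor$, which is positive by (2). Fix $1\le k\le k_*$ and $0<a\le1$. From the chosen rows form $d$ groups, each with $k$ blocks of $b=\lfloor m/(2dk)\rfloor$ rows. Between $m/4$ and $m/2$ rows are used, and
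$$\nu_0\le\frac1{16rk}\le\nu=pb\le\frac1{4rk}.$$

Put $M=\lfloor\nu\rfloor$ and $\tau=\lceil c_1\sqrt\nu/k\rceil$ for a small constant $c_1\le1$. Note that $M+\tau\le b$. Sort each block, and let $\chi\in[0,1]$ be the average of the sorted coordinates $M+1,\dots,M+\tau$. If the block contains $\Sigma$ ones, then
$$\chi=\frac1\tau\sum_{l=1}^{\tau}\mathbf 1\{\Sigma\ge M+l\}.$$
By (5), for sufficiently small $c_1$,
$$\Pr(\chi\notin\{0,1\})\le\frac{C(\tau-1)}{\sqrt\nu}\le\frac1{4k}.\tag{6}$$
Fix a row $i$ of the block. Let $\chi^1\ge\chi^0$ be the values obtained by setting $y_i$ to one and to zero. Again by (5),
$$\mathbb E(\chi^1-\chi^0)=\frac1\tau\Pr\big(M\le\mathrm{Bin}(b-1,p)<M+\tau\big)\ge c\sqrt{rk}.\tag{7}$$

**Network.** Index the blocks of a group by $j=0,\dots,k-1$. The group has one bottleneck unit,
$$z=\sum_j4^j\chi_j\in[0,4^k/3].$$
Each row of block $j$ receives the pre-activation $4^{-j}z$, and unused rows receive zero. The element-wise network is
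$$h(t)=\frac a4\sigma(t)+\frac a2\sum_{l=1}^{4^{k-1}-1}(-1)^l\sigma(t-2l).$$
On $[0,4^k/3]$ it equals $(a/4)\operatorname{dist}(t,4\mathbb Z)$. Thus all outputs lie in $[0,1/2]$.

The sorting layers contribute at most $2$ to the norm product. The bottleneck matrix contributes at most $4^k/\sqrt\tau$, the output matrix at most $\sqrt{2b}$, and $h$ at most $a4^k$. Since $b/\tau\le4k/(c_1\zeta\sqrt r)$, the norm product is at most
$$C_2\,a\,32^k\zeta^{-1/2}r^{-1/4}\tag{8}$$
for an absolute $C_2\ge1$. The hidden widths of the main network are at most $3m/4$.

**Gap.** Fix row $i$ in block $j$, and let $g^1,g^0$ be its outputs when $y_i=1,0$. A missing entry always has $y_i=0$. An observed entry has $y_i=1$ exactly when $x_i=1$. The row therefore contributes
$$\tfrac12\,\mathbb E\big[\ell(1,g^0)-\ell(1,g^1)\big]$$
to $m\,\mathbb E_x\Delta_x$. Unused rows contribute zero.

Consider the event that $\chi_l\in\{0,1\}$ for every $l>j$ in the group. It is independent of block $j$, and by (6) it has probability at least $3/4$. On this event the pre-activation equals $\chi_j$, plus a multiple of four, plus a number in $[0,1/3]$ that does not depend on block $j$. Hence
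$$g^1-g^0=\frac a4(\chi^1-\chi^0).$$
Off this event, $|g^1-g^0|$ is at most the same quantity.

On $[0,1/2]$, the function $\ell(1,\cdot)$ decreases at a rate between $\alpha$ and $2\alpha$. Here $\alpha=1$ for the absolute loss and $\alpha=1/4$ for the square loss. The row's contribution is thus at least
$$\frac{\alpha a}{8}\Big(\frac34-2\cdot\frac14\Big)\mathbb E(\chi^1-\chi^0).$$
By (3), (7), and the law of large numbers,
$$\Delta(f_*)\ge ca\sqrt{rk}-o_P(1).$$

**Parameters.** Put $\lambda=\kappa r^{1/4}$. By (8), the norm product is at most $K$ whenever $C_2a32^k\le\lambda$.

If $\lambda\le32C_2$, take $k=1$ and $a=\lambda/(32C_2)$. Then $a\sqrt r\ge c\Gamma(r)$, because $\ln(1+\lambda^2)\le\lambda^2$.

Otherwise take $a=1$ and $k=\min\{k_*,\lfloor\log_{32}(\lambda/C_2)\rfloor\}$. Then $rk\ge c\min\{1,r\ln(1+\lambda^2)\}=c\Gamma(r)^2$. ∎

## C Proof for Proposition 3.3

For part 1, we may assume that $W_1$ and $W_L$ are nonzero. Changing $\omega_i$ changes $f_i$ by at most
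$$2K\,\frac{\|W_1e_i\|}{\|W_1\|_2}\,\frac{\|W_L^\top e_i\|}{\|W_L\|_2}.$$
A matrix of rank at most $d$ satisfies $\|W\|_F\le\sqrt d\|W\|_2$. By Cauchy–Schwarz, the displayed quantities sum to at most $2Kd$.

For part 2, the functions $i\mapsto V_i(z)$, indexed by $z\in\mathbb R^d$, have pseudo-dimension at most $d$. For $\epsilon\le1$, their $L_2$ covering numbers under any probability measure are at most $(C/\epsilon)^{Cd}$ (Haussler, 1995). The same holds after composition with the loss. Symmetrization and Dudley's entropy bound give
$$\mathbb E\sup_z\Big|\sum_i(\omega_i-\zeta)\ell(x_i,V_i(z))\Big|\le C\,\mathbb E\sqrt{d\textstyle\sum_i\omega_i}\le C\sqrt{ds}.$$
Since $\Delta_x=-\mathbb EG((\ell_i)_i)/(1-\zeta)$, we obtain $|\Delta_x|\le C\sqrt r$. Both claims follow from (3). ∎

## D Proof for Theorem 3.4

**Upper bound.** Fix $x$ and put $\psi_i(y)=\ell(x_i,f_i(y))$. The map $\psi$ is the composition of $U$ with a $K$-Lipschitz map on $\mathbb R^d$. Mollifying the two factors separately preserves their Lipschitz bounds and approximates $\psi$ uniformly. We may therefore assume that both are smooth.

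The Jacobian $J$ of $\psi$ has rank at most $d$ and spectral norm at most $K$. So at every point,
$$\sum_i|J_{ii}|\le\|J\|_*\le Kd.$$
For a smooth scalar function $g$ and $\xi$ uniform on $[-1,1]$,
$$|g(x_i)-\mathbb Eg(\xi)|\le\int_{-1}^1|g'|=2\,\mathbb E|g'(\xi)|.$$
Apply this to $\psi_i$ in coordinate $i$, conditionally on the other coordinates. Since $\Pr(\omega_i=0)\ge1/2$,
$$\big|\mathbb E[\psi_i\mid\omega_i=1]-\mathbb E[\psi_i\mid\omega_i=0]\big|\le2\,\mathbb E\big[|J_{ii}(\tilde x)|\bigm|\omega_i=0\big]\le4\,\mathbb E|J_{ii}(\tilde x)|.$$
Summing gives $|\Delta_x(f)|\le4Kd/m$. Now use (3).

**Lower bound.** Form $d$ blocks of size $b=\lfloor m/d\rfloor$, and put $\alpha=K/(4b)$. In each row of a block, output $\alpha$ times the block sum, clipped to $[-1,1]$. Output zero elsewhere. This map belongs to $\mathcal A(d,K)$.

For a sign $x_i$, the absolute loss is $1-x_if_i$. Its mean on a missing entry is one. Let $\Sigma$ be the sum of the other inputs in the block, which is independent of $x_i$ and satisfies $\mathbb E\Sigma^2\le b$. Since $K^2\le2b$, we have $\alpha\le1/2$ and $\Pr(\alpha|\Sigma|>1/2)\le1/2$. Hence
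$$\mathbb E[x_if_i\mid\omega_i=1]=\tfrac12\mathbb E\big[\operatorname{clip}(\alpha\Sigma+\alpha)-\operatorname{clip}(\alpha\Sigma-\alpha)\big]\ge\alpha/2.$$
The limiting gap is at least $(db/m)\alpha/2=Kd/(8m)$. ∎

## E Proof for Theorem 3.5

We have $\mathcal L_S(\hat f)\le\mathcal L_S(0)+o(1)$ and $\Delta(0)=o_P(1)$. Both upper bounds therefore follow from Theorems 3.1 and 3.4. It remains to prove the lower bound for zero filling.

Put $a=\kappa r^{1/4}/(64C_2)$, so that $cr^{1/4}\le a\le1/2$. Put $\theta=c_2\sqrt r$, where $c_2$ is small enough that $\theta\le a/4$. Use the entry distribution
$$\Pr(x_i=0)=\tfrac12+\theta,\qquad \Pr(x_i=a)=\tfrac14-\theta,\qquad \Pr(x_i=1)=\tfrac14.$$
For $f=V\circ U$, define $\Lambda_i(z)=|x_i-V_i(z)|-|x_i|$ and
$$\mathcal E_j(f)=\frac1m\sum_i\mathbb E[\Lambda_i(Z)\mid\omega_i=j],\qquad j=0,1.$$
Expectations now include $x$. These are the population test and training errors relative to the zero map. Since $(x,\omega)$ takes finitely many values, their empirical versions converge uniformly in $f$. Also,
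$$\mathcal E_1(f)-\mathcal E_0(f)=\frac{\mathbb EG(\Lambda(Z))}{1-\zeta}.\tag{9}$$

**A network with small training error.** Let $f_\circ$ be the network of Appendix B with $k=1$, $p=\zeta/4$, and first layer $y_i=\sigma(2\tilde x_i-1)$. This layer doubles (8), so the norm product is at most $K$. The outputs lie in $[0,a]$. A used row contributes
$$2\theta\,\mathbb Eg^0-\tfrac14\mathbb E(g^1-g^0)$$
to $m\mathcal E_1$. By (7), for sufficiently small $c_2$,
$$\mathcal E_1(f_\circ)\le-c_3a\sqrt r.\tag{10}$$

**Small test error forces small outputs.** Let $e(g)=\mathbb E|x_i-g|-\mathbb E|x_i|$. This function vanishes at zero and has slopes $-1$, $2\theta$, and $1/2$ on $[-1,0]$, $[0,a]$, and $[a,1]$. Checking $g<0$, $0\le g\le2a$, and $g>2a$ separately gives
$$e(g)\ge(\theta/a)g^2\qquad(|g|\le1).$$
Given $\omega_i=0$, the entry $x_i$ is independent of the input. Thus $\mathcal E_0(f)=m^{-1}\sum_i\mathbb E[e(f_i)\mid\omega_i=0]\ge0$.

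Suppose $\mathcal E_0(f)\le\delta a\sqrt r$ for some $\delta\le1$. The mean squared output on missing entries is then at most $C\delta a^2$. Apply Lemma A.3 to the loss $(x,y)\mapsto y^2/2$. The term at the mean code has expectation zero, so the mean squared outputs on observed and missing entries differ by at most
$$C\Phi(r)\le Ca\sqrt r\le Cr^{1/4}a^2.$$
Therefore
$$\mathbb E\|f(\tilde x)\|_m^2\le C(\delta+r^{1/4})a^2.\tag{11}$$

**Small outputs force a small gap.** Let $z_0=\mathbb E[Z\mid x]$. Lemma A.1 and (11) give
$$\mathbb E\|V(z_0)\|_m^2\le Ca^2+CK^2\sqrt{sd}/m\le Ca^2.$$
Since $|\Lambda_i|\le|V_i|$, it follows that $\mathbb EG(\Lambda(z_0))^2\le Ca^2/s$. Together with Lemma A.3, this yields
$$\mathbb EG(\Lambda(Z))^2\le Ca^2r.\tag{12}$$

Fix $0<\epsilon<1/e$ and put $v=d\ln(1/\epsilon)$. For small enough $c_0$, we have $v\le s$. Conditionally on $x$, apply Lemma A.2 to
$$\mathcal B=\{z:\|z-z_0\|\le C(sv)^{1/4},\ \|V(z)\|_m\le\epsilon a\}.$$
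Here $\epsilon_0=\epsilon a$ and $H\le C\ln(1/\epsilon)$. By Lemma A.1, (11), and Markov's inequality, the probability that $Z\notin\mathcal B$ or that the bound of Lemma A.2 fails is at most
$$\eta=2\epsilon+C(\delta+r^{1/4})/\epsilon^2.$$
On that exceptional event use (12) and Cauchy–Schwarz. Since $a\sqrt r\ge cr^{3/4}$, we obtain
$$\frac{\mathbb E|G(\Lambda(Z))|}{a\sqrt r}\le C\Big[\epsilon\ln\frac1\epsilon+r^{1/4}\ln\frac e{\zeta r}\,\ln^2\frac1\epsilon+\sqrt\eta\Big].$$
Choose $\epsilon$ small, and then $\delta$ and $c_0$ small, so that the right side is at most $c_3/4$. All three choices are absolute.

By (9), every $f$ with $\mathcal E_0(f)\le\delta a\sqrt r$ now satisfies $\mathcal E_1(f)\ge-c_3a\sqrt r/2$. Comparing with (10) and using uniform convergence, we conclude that $\mathcal E_0(\hat f)>\delta a\sqrt r$ with probability tending to one. This is the claimed lower bound. ∎

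## F Proof for Lemmas

### F.1 Proof for Lemma A.1

Masks at Hamming distance $l$ give codes at distance at most $2\sqrt l$. Fix a unit vector $e$ and a median $M$ of $\langle e,Z\rangle$. Let $\phi$ be the Hamming distance to the set $\{\langle e,Z\rangle\le M\}$.

We have $\operatorname{Var}\phi\le s$ and $\Pr(\phi=0)\ge1/2$, so $\mathbb E\phi\le\sqrt{2s}$. Also $\langle e,Z\rangle-M\le2\sqrt\phi$. Apply (4), and repeat for the lower tail. For $t\ge1$, with probability at least $1-2e^{-t}$,
$$|\langle e,Z\rangle-M|\le C\big((st)^{1/4}+\sqrt t\big).$$
Integration gives $|\langle e,z_0\rangle-M|\le C(s^{1/4}+1)$, so the same tail bound holds around the mean.

Take $t=4v$ and a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. Since $2\cdot5^de^{-4v}\le e^{-v}$, the first claim follows. Integrating it gives the second. ∎

### F.2 Proof for Lemma A.2

By the volumetric bound, $\Lambda(\mathcal B)$ contains an $\epsilon$-net for $\|\cdot\|_m$ with at most $(1+2\rho/\epsilon)^d$ points. For $j\ge1$, take such a net at scale $\epsilon_j=\epsilon_0e^{-2^jH}$. It has at most $\exp(2^{j+1}Hd)$ points. Let $\pi_j(q)$ be a nearest net point to $q$, and set $\pi_0(q)=0$.

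There are at most $\exp(2^{j+2}Hd)$ links $\pi_j(q)-\pi_{j-1}(q)$. Each has normalized norm at most $2\epsilon_{j-1}$ and entries bounded by four. Apply (4) in both directions with $t=2^{j+3}Hv$. Since $H\ge1$, with probability at least $1-e^{-v}$ every link at every level satisfies
$$|G(\text{link})|\le C\big(\epsilon_{j-1}\sqrt{2^jHu}+2^jHu\big).$$

Stop at the least $J\ge1$ with $2^JH\ge\ln(1/(\zeta u))$. The first terms sum to at most $C\epsilon_0\sqrt{Hu}$. The second terms sum to at most $Cu\big(H+\ln(1/(\zeta u))\big)$. Finally, for every mask,
$$|G(q-\pi_J(q))|\le m\epsilon_J/s\le2u.\qquad∎$$

### F.3 Proof for Lemma A.3

Put $v=d+t$ and $u=v/s$. If $u>1$ or $\Gamma(u)=1$, then (4) gives, except with probability $e^{-v}$,
$$|Y|\le\frac2s\Big(s+\sum_i\omega_i\Big)\le C(1+u)\le C\Phi(u).$$

Otherwise, apply Lemmas A.1 and A.2 to the ball around $z_0$ of radius $C(sv)^{1/4}$. Then $\rho=C\kappa u^{1/4}$, and we may take $\epsilon_0=\min\{\rho,2\}$. For these values,
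$$\epsilon_0^2H\le C\ln(1+\kappa^2\sqrt u),\qquad H\le C+C\ln(1+\kappa^2\sqrt u).$$
Hence, except with probability $2e^{-v}\le e^{-t}$,
$$|Y|\le C\big(\Gamma(u)+\Gamma(u)^2+u\ln(e/u)+u\ln(1/\zeta)\big)\le C\Phi(u).$$
The last step uses (1). The moment bound follows by integration, since $\Phi((d+t)/s)\le(1+t)\Phi(r)$. ∎

### F.4 Proof for Lemma B.1

Batcher (1968) sorts $b$ numbers in $Q=O(\ln^2b)$ rounds of disjoint comparators. We implement one comparator on inputs $y,y'\ge0$. Embed them isometrically as
$$u=\frac{y+y'}{\sqrt2},\qquad v=\Big(\frac{y-y'}{\sqrt2},\,0\Big)\in\mathbb R^2.$$
Then $\|v\|\le u$. For an orthonormal basis $(e,e')$ of the plane, apply ReLU to the three orthogonal coordinates
$$\frac{u+\langle v,e\rangle}{\sqrt2},\qquad \frac{u-\langle v,e\rangle}{\sqrt2},\qquad \langle v,e'\rangle,$$
and change coordinates back. The first two are nonnegative. This operation therefore preserves $u$ and projects $v$ onto the half-plane $\langle v,e'\rangle\ge0$. It also preserves $\|v\|\le u$.

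Let $T=3Q$ and $\vartheta=\pi/(2T)$. First project successively onto the half-planes with angular ranges $[j\vartheta,\pi+j\vartheta]$, for $j=1,\dots,T$. This fixes the ray at angle $\pi$. It moves the ray at angle zero to angle $\pi/2$ and multiplies its lengths by $\gamma=\cos^T\vartheta$.

Next use the half-planes $[-j\vartheta,\pi-j\vartheta]$, for $j=1,\dots,T$. These fix the ray at angle $\pi/2$ and move the ray at angle $\pi$ onto it, with the same factor. In either case the final vector is
$$v=\big(0,\ \gamma|y-y'|/\sqrt2\big).$$
The linear outputs $(u\pm v_2/\gamma)/\sqrt2$ are exactly the maximum and minimum of $y,y'$. This last map has norm $1/\gamma$, and all earlier maps have norm one.

Comparators run in parallel with three units per pair, and unused nonnegative wires pass through ReLU unchanged. After merging consecutive linear maps, there are $2TQ=O(\ln^4b)$ hidden layers. The norm product is at most $\gamma^{-Q}\le2$, because
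$$\gamma^Q\ge1-\frac{TQ\vartheta^2}{2}=1-\frac{\pi^2}{24}>\frac12.\qquad∎$$
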